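# Optimal private estimation from accurately measured functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax rates for private functional mean estimation assume measurement errors of constant variance. We ask what privacy costs when the curves are measured accurately, or exactly. For smooth curves observed at $m\ge2$ uniformly random points with any noise level $\sigma\in[0,1]$, we determine the minimax risk under federated differential privacy, up to logarithmic factors. Central and local privacy are special cases. As $\sigma\to0$, the non-private sparse term vanishes, whereas the private one stops at a floor. This floor is polynomially higher for Sobolev curves than for Hölder curves, although the two classes have the same rates at constant noise. On the Besov scale with smoothness $\alpha$, the change occurs at integrability $p=\alpha+1$. A single one-round algorithm is optimal for all $p\ge2$. For exactly observed Hölder curves at high privacy, we also find the rate up to constants.

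*Keywords:* Besov space; Differential privacy; Federated learning; Functional mean estimation; Measurement error.

## 1 Introduction

A discretely observed random curve differs from the population mean for two reasons: the subject has a curve of its own, and the instrument makes errors. A better instrument removes the second source of variation and leaves the first. It is natural to ask how much of the cost of privacy it removes as well.

Suppose that $S$ servers each hold $n$ curves of smoothness $\alpha>1$, each observed at $m$ random points. For a privacy budget $\epsilon$, write
$$N=Sn,\qquad M=Sn^2\epsilon^2 .$$
Xue, Lin and Yu (2024), for Sobolev curves, and Cai, Chakraborty and Vuursteen (2024b), for Hölder curves, found the minimax rate
$$(Nm)^{-\frac{2\alpha}{2\alpha+1}}+(Mm)^{-\frac{\alpha}{\alpha+1}}+N^{-1}+M^{-1}, \tag{1}$$
up to logarithmic factors. The first two terms are the sparse rates and the last two are the dense rates. Both papers prove the sparse lower bounds with measurement errors of constant variance. They therefore leave undecided whether the private sparse regime is caused by the instrument or by privacy itself. We settle this by finding the rate at every noise level.

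### 1.1 List of contributions

Let the curves have $\alpha$ derivatives in $L^p$, where $2\le p\le\infty$, and let the errors have standard deviation $\sigma\in[0,1]$. Put
$$\tau=m^{-\alpha},\quad v=\sigma^2+\sigma\tau,\quad \gamma=\Big(\frac{\alpha+1}{p}-1\Big)_+,\quad \Xi=\big(m^{2\alpha+2-2\gamma/\alpha}M\big)^{-\frac{\alpha}{\alpha+1}} .$$
Theorems 2 and 3 show that, up to logarithmic factors, the minimax rate is
$$\Psi=\Big(\frac{v}{Nm}\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{v}{Mm}\Big)^{\frac{\alpha}{\alpha+1}}+\frac1N+\frac1M+\Xi . \tag{2}$$
For $\sigma\asymp1$ this is (1). Our contribution concerns the private terms; the two terms free of $\epsilon$ are included for completeness.

The term $\Xi$ does not involve $\sigma$ and has no non-private counterpart in (2). Its exponent in $m$ has an elbow at $p=\alpha+1$, which separates the Sobolev model ($p=2$) from the Hölder model ($p=\infty$). Table 1 shows the consequences. For $\alpha=2$, exact measurement lowers the number of points needed for the private dense rate from $M^{1/2}$ to $M^{1/11}$ in the first model, and to $M^{1/12}$ in the second.

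*Table 1. Private sparse rates, and the value of $m$ at which they reach $M^{-1}$, up to logarithmic factors.*

| Noise | Curves | Private sparse rate | Boundary in $m$ |
|---|---|---|---|
| $\sigma\asymp1$ (known) | Sobolev or Hölder | $(mM)^{-\alpha/(\alpha+1)}$ | $M^{1/\alpha}$ |
| $\sigma=0$ | Sobolev | $(m^{2\alpha+1+1/\alpha}M)^{-\alpha/(\alpha+1)}$ | $M^{1/(2\alpha^2+\alpha+1)}$ |
| $\sigma=0$ | Hölder | $(m^{2\alpha+2}M)^{-\alpha/(\alpha+1)}$ | $M^{1/(2\alpha^2+2\alpha)}$ |

The upper bound comes from a mechanism that splits local residuals by size, privatizes each size separately, and denoises the large ones by thresholding. It does not need to know $p$. The lower bound holds for any number of rounds. Theorem 4 removes every logarithmic gap for exactly observed Hölder curves when $n\epsilon^2\le1$, even under pure differential privacy.

Earlier work is discussed in Appendix A, and the proofs are in Appendices B–D.

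### 1.2 Notation

Functions are defined on the circle $\mathbb R/\mathbb Z$, and $\|\cdot\|_q$ is the $L^q$ norm. Constants in $\lesssim$ and $\asymp$ depend only on the function class. The symbol $\lesssim_{\log}$ also hides powers of $\Lambda=\log(eN)$ and, in upper bounds, of $\log(2/\delta)$. We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $\mathrm{TV}\le\mathsf H$. The unit mass at $x$ is $\boldsymbol\delta_x$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $L\in\{1,2,4,\dots\}$, let $V_L$ multiply the $\ell$th Fourier coefficient by $\chi(\ell/L)$. Put $\Delta_1=V_1$ and $\Delta_L=V_L-V_{L/2}$. The *band* of $\Delta_L$ is $\{L/2<|\ell|<2L\}$, or $\{|\ell|\le1\}$ if $L=1$. We use the Besov norms
$$\|f\|_{\alpha,p,\infty}=\sup_L L^\alpha\|\Delta_Lf\|_p,\qquad \|f\|_{\alpha,p,1}=\sum_L L^\alpha\|\Delta_Lf\|_p .$$
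A trigonometric polynomial of degree below $2L$ is identified with its values on the grid $\{i/(4L)\}$. Its $L^2$ norm is their root mean square.

## 2 Privacy notions and minimax risks

A *record* consists of all observations on one curve. A mechanism is $(\epsilon,\delta)$-differentially private if $Q(E)\le e^\epsilon Q'(E)+\delta$ for every event $E$, whenever $Q$ and $Q'$ are its output laws on data sets that differ in one record. We use the federated model of Xue, Lin and Yu (2024).

**Definition 1** (Federated differential privacy, FDP). Each server divides its records into $T$ disjoint batches of fixed sizes. In each round, every server publishes a message computed from its next batch, the messages of earlier rounds, and its own randomness. The protocol is $(\epsilon,\delta)$-FDP if, for every history, each message is $(\epsilon,\delta)$-differentially private in its batch.

Central privacy is the case $S=1$ and local privacy is the case $n=1$. The minimax risk is
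$$\mathcal R=\inf\ \sup\ \mathbb E\|\widetilde\mu-\mu\|_2^2 .$$
The infimum is over all $T$, all such protocols, and all estimators based on the messages. The supremum is over the laws allowed by Assumption 1 below. Throughout, $\epsilon\in(0,1)$, $\delta\in[0,1)$, $M\ge1$ and $m\ge2$.

## 3 Functional mean estimation at every noise level

### 3.1 Problem setup

The $N$ records are independent copies of $(X_j,Y_j)_{j=1}^m$, where
$$Y_j=F(X_j)+\sigma\xi_j,\qquad \mu=\mathbb EF .$$

**Assumption 1.** (a) The $X_j$ are uniform, the $\xi_j$ are standard Gaussian, and these variables and $F$ are mutually independent. The level $\sigma\in[0,1]$ is known.

(b) Almost surely $F\in\mathcal F$, where, for some $\alpha>1$, $p\in[2,\infty]$ and constants $c,C>0$,
$$\{f:\|f\|_{\alpha,p,1}\le c\}\subset\mathcal F\subset\{f:\|f\|_{\alpha,p,\infty}\le C\}.$$

By the standard Besov embeddings, a periodic Sobolev ellipsoid satisfies (b) with $p=2$. The Hölder ball $\mathcal H^\alpha$ satisfies it with $p=\infty$. This ball consists of the functions whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $1$, the last being Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $1$.

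### 3.2 Residuals from close design points

Predicting one observation from nearby observations on the same curve cancels the slowly varying part of the curve and keeps its high frequencies. We organize such predictions by frequency level. Let
$$k=(m-1)\wedge\lfloor\alpha\rfloor,\qquad K=(m-1)\wedge(\lfloor\alpha\rfloor+1),$$
and let $L_0$ be a large power of two depending only on $\alpha$. A level $L$ is *coarse* if $L\le L_0m$ and *fine* otherwise. For $L\ge L_0$, put $J=m\wedge(L/L_0)$ and $\rho_L=L_0J/L\le1$, and process each record as follows.

1. Draw a uniform $\Theta$ and cut the circle into the $J$ cells $\Theta+[i/J,(i+1)/J)$.
2. In each cell, list the design points by their index $j$ and form consecutive groups of $K+1$ points, up to at most $\lceil m/J\rceil$ groups. Discard the remaining points.
3. Write the points of a group from left to right as $x,x+u_1,\dots,x+u_K$, with responses $Y_{(0)},\dots,Y_{(K)}$. Its residual is
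$$R=Y_{(0)}-\sum_{i=1}^K\lambda_i(u)Y_{(i)},\qquad \lambda_i(u)=\prod_{i'\ne i}\frac{u_{i'}}{u_{i'}-u_i}.$$

Thus $R=\mathcal D_uF(x)+z$. Here $\mathcal D_uf=f-\sum_i\lambda_i(u)f(\cdot+u_i)$ is the error of polynomial extrapolation, and $z$ collects the measurement errors.

A *type* is a sequence $\mathbf t=(t_1\le\dots\le t_K)$ in $\{1,4^{-1},4^{-2},\dots\}$ with $t_i=1$ for $i>k$. It is *admissible* if $t_1\ge\rho_L$. Put
$$|\mathbf t|=\prod_i t_i,\qquad h_i=4^{i-K-1}t_i/J,\qquad \mathcal U_{\mathbf t}=\prod_i[h_i,2h_i].$$
A group has type $\mathbf t$ if $x$ is in the left half of its cell and $u\in\mathcal U_{\mathbf t}$. Let $G_{\mathbf t}$ be the expected number of such groups. With $u$ uniform on $\mathcal U_{\mathbf t}$, let
$$c_{\mathbf t}(\ell)=1-\sum_i\mathbb E\{\lambda_i(u)e^{2\pi \mathrm i\ell u_i}\}$$
be the Fourier multiplier of $\mathbb E\mathcal D_u$. Neither quantity depends on the law of $F$. Finally, put $p^*=\alpha p/(p-1)$, read as $\alpha$ when $p=\infty$.

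**Lemma 1.** *Let $F\in\mathcal F$ and $u\in\mathcal U_{\mathbf t}$.*

*(a) $G_{\mathbf t}\asymp m|\mathbf t|$ and $|\lambda_i(u)|\lesssim1$.*

*(b) If $\mathbf t$ is admissible, then $|c_{\mathbf t}(\ell)-1|\le1/2$ for $|\ell|\ge L/2$.*

*(c) If $\mathbf t=(t,1,\dots,1)$, then $\|\mathcal D_uF\|_2\lesssim tJ^{-\alpha}$ and $\|\mathcal D_uF\|_{p^*}\lesssim tJ^{-\alpha+\gamma/\alpha}$. If also $t=1$, then $\|\mathcal D_uF\|_\infty\lesssim J^{1/2-\alpha}$.*

*(d) If $F\in\mathcal H^\alpha$, then $\|\mathcal D_uF\|_\infty\lesssim|\mathbf t|J^{-\alpha}$ for every type.*

At the finitely many levels $L<L_0$ we use a single group, always selected, with $x=X_1$, $R=Y_1$ and $G_{\mathbf t}=c_{\mathbf t}=1$.

### 3.3 Federated private estimation

Let $r$ be the largest power of two not exceeding
$$N^{\frac1{2\alpha}}\wedge(Nm/v)^{\frac1{2\alpha+1}}\wedge(Mm/v)^{\frac1{2\alpha+2}}\wedge mM^{\frac1{2\alpha+2}} .$$
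Each level $L\le r$ uses one type $\mathbf t=(t,1,\dots,1)$, functions $\phi_j$, and clipping radii $B_{L,j}$. Below, $C$ is a sufficiently large constant.

At a coarse level, $t=1$ and there is a single index $j=0$, with
$$\phi_0(y)=y,\qquad B_{L,0}^2=C\Lambda(L^{-2\alpha}+L\sigma^2/m).$$

At a fine level, $t$ is the smallest power of $1/4$ that is at least $1\wedge(\rho_L\vee\sigma/\tau)$. Put $A=\tau t+\sigma$ and $b_j=2^jCA\sqrt{(1+mt)\Lambda}$. The index $j$ runs from $0$ to the first value with $b_j\ge N$. With $\phi(y)=y\{\chi(y)-\chi(2y)\}$, set
$$\phi_0(y)=y\chi(y/b_0),\qquad \phi_j(y)=b_j\phi(y/b_j)\quad(j\ge1),\qquad B_{L,j}=\frac{C\sqrt{L\Lambda}\,b_j}{mt}.$$

Let $D$ be the total number of pairs $(L,j)$, and put
$$\varsigma_{L,j}^2=\frac{32D\log(2/\delta)LB_{L,j}^2}{M},\qquad \vartheta_{L,j}=\varsigma_{L,j}\sqrt{2\log(e+N\varsigma_{L,j}^2)} .$$

**Algorithm 1.**

1. For every record and every $(L,j)$, compute
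$$Z_{L,j}=G_{\mathbf t}^{-1}\Delta_L\sum_{g\text{ of type }\mathbf t}\phi_j(R_g)\boldsymbol\delta_{x_g},$$
and project it onto the $L^2$ ball of radius $B_{L,j}$.
2. Each server averages these over its records. It publishes the $4L$ grid values of each average, with independent $\mathcal N(0,S\varsigma_{L,j}^2)$ noise added.
3. Average over servers. For $j\ge1$, replace each grid value $y$ by $\operatorname{sign}(y)(|y|-\vartheta_{L,j})_+$.
4. For each $L$, sum over $j$ and take the discrete Fourier transform. Keep the frequencies in the band of $\Delta_L$ and divide the $\ell$th coefficient by $c_{\mathbf t}(\ell)$. Output the sum $\widetilde\mu$ of the resulting trigonometric polynomials.

**Theorem 2.** *Let $\delta>0$.*

1. *Algorithm 1 is a one-round $(\epsilon,\delta)$-FDP protocol.*
2. *Under Assumption 1, $\mathbb E\|\widetilde\mu-\mu\|_2^2\lesssim_{\log}\Psi$.*

**Remark 1** (Splitting by size). When $p$ is small, a curve can have a few very large residuals, and a single clipping radius must be set for the largest of them. The part $\phi_j(R)$ needs noise proportional to $b_j$. However, its expectation at level $L$ has $L^1$ norm at most proportional to $(Lb_j)^{-\alpha}$. Thresholding exploits this sparsity, and both $L$ and $b_j$ cancel from the resulting error bound.

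### 3.4 Optimality and minimax lower bounds

**Theorem 3.** *Suppose that Assumption 1 holds and that $0\le\delta\le\epsilon/(n\sqrt S)$.*

1. *$\mathcal R\gtrsim_{\log}\Psi$.*
2. *For every $\sigma\in[0,1]$, $\ \mathcal R\gtrsim N^{-1}+M^{-1}+\Xi\,\{\log(eM)\}^{-2k\alpha/(\alpha+1)}$.*

Since $M\ge1$, the condition on $\delta$ holds whenever $\delta\le N^{-2}$. For such $\delta$ of polynomial order in $N$, Theorems 2 and 3 match up to powers of $\log N$.

The two private sparse terms in (2) combine into
$$\Big(\frac{\sigma^2+\sigma m^{-\alpha}+m^{-2\alpha-\kappa}}{Mm}\Big)^{\frac{\alpha}{\alpha+1}},\qquad \kappa=1-\frac{2\gamma}{\alpha}.$$
Here $\kappa=1/\alpha$ for Sobolev curves and $\kappa=1$ for $p\ge\alpha+1$. There are therefore two phase transitions in the noise level. Above $m^{-\alpha}$ the effective variance is $\sigma^2$. Between $m^{-\alpha-\kappa}$ and $m^{-\alpha}$ it is linear in $\sigma$. Below $m^{-\alpha-\kappa}$, a better instrument no longer improves the private terms.

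The floor has a simple interpretation. A point has a neighbour within $t/m$ with probability about $t$, and this raises its signal-to-noise ratio by the factor $1/t$. Fisher information weights this event by the square of that factor, and so gains $1/t$. Total variation, which limits private procedures, weights it by the first power and gains nothing. The elbow appears because, for small $p$, a curve can concentrate its variation in one interval of length $1/m$.

## 4 The sharp rate for exactly observed Hölder curves

By the interpretation just given, all scales of closeness are equally useful to a private procedure. Using them together gains a logarithmic factor, which can be identified exactly.

**Theorem 4.** *Let $\mathcal F=\mathcal H^\alpha$, $\sigma=0$, $n\epsilon^2\le1$ and $0\le\delta\le\epsilon/(n\sqrt S)$. With $k=(m-1)\wedge\lfloor\alpha\rfloor$,*
$$\mathcal R\asymp\frac1M+m^{-2\alpha}\big\{M\log^{2k}(eM)\big\}^{-\frac{\alpha}{\alpha+1}} .$$
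*The rate is attained by a one-round protocol with $\delta=0$.*

The condition $n\epsilon^2\le1$ always holds under local privacy. For bounded $m$, the effective sample size is $M\log^{2(m-1)}M$ until $m$ reaches $\lfloor\alpha\rfloor+1$. Beyond that, further points change only the constant.

## 5 Conclusions

Accurate measurement greatly reduces the number of observations per curve that a private analysis needs, but it does not remove the private sparse regime. What remains depends on how far an individual curve can concentrate its roughness, a feature that does not affect the rate at constant noise.

Our lower bounds apply to any larger model, including one with an unknown sampling density. Our upper bounds use the uniform design and knowledge of $\alpha$, $\sigma$ and the radius of the class. We have not treated adaptation to these quantities, unequal servers, or protocols that reuse a record in several rounds.

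## References

Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.

Butucea, C., Dubois, A., Kroll, M. and Saumard, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26.

Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024a). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Cai, T. T., Chakraborty, A. and Vuursteen, L. (2024b). Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

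Chen, H., Chen, Y.-W., Song, Q. and Awan, J. (2026). On the order of privacy and smoothing in functional mean estimation. arXiv:2611.09799.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Duchi, J. C. and Ruan, F. (2024). The right complexity measure in locally private estimation: it is not the Fisher information. *Ann. Statist.* 52.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

Gallagher, P. X. (1967). The large sieve. *Mathematika* 14.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. *Ann. Scuola Norm. Sup. Pisa* 20.

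Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* 90.

Xue, G., Lin, Z. and Yu, Y. (2024). Optimal estimation in private distributed functional data analysis. arXiv:2412.06582.

# Appendices

## A Connections with relevant literature

The closest works are Xue, Lin and Yu (2024) and Cai, Chakraborty and Vuursteen (2024b), which extend the non-private theory of Cai and Yuan (2011). Both calibrate Gaussian noise to frequency, as we do, and both also treat unequal servers. Chen et al. (2026) consider error-free observations on a common grid. They compare two private pipelines and do not study the minimax problem posed here.

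Using within-subject correlation in mean estimation goes back at least to Wang (2003). Shen et al. (2020) use close pairs in a random design to estimate a variance. Soft thresholding of sparse signals follows Donoho and Johnstone (1994), and Lemma 5 is a composition estimate of the kind introduced by Moser (1966).

Rohde and Steinberger (2020) and Duchi and Ruan (2024) showed that local privacy is governed by total variation rather than Fisher information. Lemma 8 adapts ideas of Karwa and Vadhan (2018) and Acharya, Sun and Zhang (2021). Lemma 9 is a version of the information bound of Cai, Chakraborty and Vuursteen (2024a), which builds on Cai, Wang and Zhang (2023); its extension to several rounds follows Xue, Lin and Yu (2024).

Butucea et al. (2020) found a private elbow over Besov classes in the exponent of the sample size. Theirs requires a loss stronger than $L^p$. Ours occurs under $L^2$ loss with $p\ge2$, in the exponent of $m$, and comes from the individual curves.

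## B Technical details for Section 3

The standard facts (T1)–(T5) used below are collected in Appendix D.

### B.1 Proof of Lemma 1

The points $X_j-\Theta$ are independent, uniform, and independent of $\Theta$. Given the cell memberships, the groups are independent, and each consists of $K+1$ uniform points in its cell. Since $2h_K\le1/(2J)$, a group has type $\mathbf t$ with probability
$$p_{\mathbf t}=\tfrac12(K+1)!\prod_i(Jh_i)\asymp|\mathbf t|,$$
and given this type, $u$ is uniform on $\mathcal U_{\mathbf t}$.

Let $\mathcal G$ be a set of groups of type $\mathbf t$, chosen using only memberships and types. Integrating first over $\Theta$ shows that
$$\mathbb E\sum_{g\in\mathcal G}\varphi(R_g)\boldsymbol\delta_{x_g}\quad\text{has density}\quad x\mapsto\mathbb E|\mathcal G|\cdot\mathbb E\varphi(\mathcal D_uF(x)+z) \tag{3}$$
for any $\varphi$ of at most linear growth. On the right, $u$ is uniform on $\mathcal U_{\mathbf t}$, $z$ given $u$ is $\mathcal N(0,\sigma^2\{1+\sum_i\lambda_i(u)^2\})$, and $F$ is independent of both.

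*(a)* There are at most $m$ groups. If $m/J\ge K+1$, a cell has at least $\lfloor m/J\rfloor$ points with probability at least $1/2$. Otherwise, it has at least $K+1$ points with probability at least
$$\mathbb P\{\mathrm{Bin}(m,1/m)=K+1\}\ge e^{-1}(K+1)^{-K-1}.$$
In both cases the expected number of groups is of order $m$. Also $u_{i+1}\ge2u_i$, which gives $|\lambda_i|\le2^K$ and $|\partial\lambda_i/\partial u_i|\lesssim1/h_i$.

*(b)* Integration by parts in $u_i$ gives $|c_{\mathbf t}(\ell)-1|\lesssim1/(|\ell|h_1)$. Admissibility gives $Lh_1\ge4^{-K}L_0$. It suffices to take $L_0$ large.

*(c)* Put $u_0=0$ and fix $0\le j\le K$ and $q\in[1,\infty]$. We claim that, for $i'-i\ge j$, the divided differences of $f$ satisfy
$$\big\|f[\cdot+u_i,\dots,\cdot+u_{i'}]\big\|_q\lesssim\|f^{(j)}\|_q\Big/\prod_{l=i+j+1}^{i'}u_l .$$
If $i'-i=j$, the divided difference is an average of translates of $f^{(j)}/j!$. The general case follows by induction from the recursion for divided differences, since $u_{i'}-u_i\ge u_{i'}/2$. Now $\mathcal D_uf=f[\cdot+u_0,\dots,\cdot+u_K]\prod_{i=1}^K(-u_i)$, so
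$$\|\mathcal D_uf\|_q\lesssim u_1\cdots u_j\|f^{(j)}\|_q,\qquad 0\le j\le K. \tag{4}$$

By (T1), $\|\Delta_{L'}F\|_q\lesssim L'^{-a}$, where $a=\alpha$ for $q=2$ and $a=\alpha-\gamma/\alpha$ for $q=p^*$. Since $\gamma\le(\alpha-1)/2$, we have $1<a\le\alpha$. Applying (4) to each $\Delta_{L'}F$ with $j=1$ and $j=K$ gives
$$\|\mathcal D_uF\|_q\lesssim t\sum_{L'}L'^{-a}\min\{L'/J,(L'/J)^K\}\lesssim tJ^{-a}.$$
In the last step, either $K>\alpha$ and both geometric sums are dominated by $L'\asymp J$, or $J\le m\le\alpha+1$ is bounded. For $q=\infty$ and $t=1$, argue in the same way with $a=\alpha-1/2$ and $j\in\{0,K\}$.

*(d)* If $k<\alpha<K$, use the same summation with $j\in\{k,K\}$. Otherwise $k=\alpha$ or $J$ is bounded, and (4) with $j=k$ applies to $F$ directly. ∎

### B.2 Proof of Theorem 2

Fix the rotations $\Theta$. Changing one record moves the $(L,j)$ block of a server's average by at most $2\sqrt{4L}B_{L,j}/n$ in Euclidean norm. After each block is divided by this number, the total sensitivity is at most $\sqrt D$ and the noise variance is $2D\log(2/\delta)/\epsilon^2$. Privacy follows from (T4).

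We turn to the risk. We have $r\le N^{1/2}$, and at a fine level $m\le r$ and $t\ge1/r$. Hence $N^{-\alpha-1}\lesssim b_j\lesssim N$, $D\lesssim\Lambda^2$, and $\vartheta_{L,j}\lesssim_{\log}\varsigma_{L,j}$. The choice of $t$ gives
$$A^2/t\lesssim\tau^2m/L+v,\qquad A/t\le2\tau+\sigma. \tag{5}$$

**Step 1: Sampling and clipping.** We claim that
$$\mathbb E\|Z_{L,j}\|_2^2\lesssim1+Lv/m,\qquad\mathbb P(\|Z_{L,j}\|_2>B_{L,j})\le1/N. \tag{6}$$
For $L<L_0$ this follows from $\|Z_{L,0}\|_2\lesssim|Y_1|$. For the other levels, condition on $F$, $\Theta$ and the memberships, so that the groups are independent. A cell contains at most $\lceil m/J\rceil$ groups. Summing over cells, Lemma 1(c) shows that
$$\sum_{g\text{ of type }\mathbf t}\{\mathcal D_{u_g}F(x_g)\}^2\quad\text{has conditional mean}\quad\lesssim mt\,(tJ^{-\alpha})^2. \tag{7}$$

At a fine level each cell has at most one group, so (T2) gives
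$$\|Z_{L,j}\|_2^2\lesssim L(mt)^{-2}\sum_{g\text{ of type }\mathbf t}\phi_j(R_g)^2.$$
Each term of this sum is at most $4b_j^2$. Since $|\phi_j(y)|\le|y|$, the mean of the sum is $\lesssim mtA^2\le b_j^2$. Now (5) and (T3) give (6).

At a coarse level $L\asymp J$, and we split $Z_{L,0}$ into its signal and noise parts. By (T2) and Cauchy–Schwarz, the squared norm of the signal part is $\lesssim m^{-1}$ times the sum in (7). The terms of that sum are $\lesssim J^{1-2\alpha}\le mJ^{-2\alpha}$. Given the design and $\Theta$, the noise part is a centred Gaussian vector with mean squared norm $\lesssim L\sigma^2/m$. Again (T3) gives (6).

Let $\bar Z_{L,j}$ be the average of the $N$ clipped statistics. By Cauchy–Schwarz, its squared bias is at most $\mathbb E\|Z_{L,j}\|_2^2\,\mathbb P(\|Z_{L,j}\|_2>B_{L,j})$. Therefore
$$\mathbb E\|\bar Z_{L,j}-\mathbb EZ_{L,j}\|_2^2\lesssim(1+Lv/m)/N. \tag{8}$$

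**Step 2: The blocks with $j=0$.** The privacy noise contributes $\varsigma_{L,0}^2$. At a coarse level this is $\lesssim_{\log}(1+L^2v/m)/M$. At a fine level, (5) gives
$$\varsigma_{L,0}^2\lesssim_{\log}\frac{L^2}{M}\Big\{\frac{A^2}{mt}+\frac{A^2}{(mt)^2}\Big\}\lesssim\frac{1+L^2v/m+L^2\tau^2/m^2}{M}. \tag{9}$$
Here we used $L\tau^2\le m^2\tau^2+L^2\tau^2/m^2$ and $m\tau\le1$.

**Step 3: The blocks with $j\ge1$.** Write $b=b_j$ and $\vartheta=\vartheta_{L,j}$. By (3),
$$\mathbb EZ_{L,j}=\mathbb E\,\Delta_L\big[b\,\phi\{(\mathcal D_uF+z)/b\}\big].$$
Let $\theta$ be the contribution of the event $\{|z|\le b/4\}$. Since $b\ge C\sigma\sqrt\Lambda$, the complement has probability at most $N^{-3}$. Hence $\|\mathbb EZ_{L,j}-\theta\|_2\lesssim1/N$.

When $|z|\le b/4$, the function $\Phi=\phi(\cdot+z/b)$ vanishes on $[-1/4,1/4]$ and has bounded derivatives. It therefore satisfies the hypothesis of Lemma 5, uniformly in $z$. Also $\|\mathcal D_uF\|_{\alpha,p,\infty}\lesssim1$, since $\mathcal D_uF$ is a bounded combination of translates of $F$. Lemma 5 with $f=\mathcal D_uF/b$, together with Lemma 1(c), gives
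$$\|\theta\|_1\lesssim\Big(\frac{t\tau}{Lb}\Big)^\alpha m^\gamma. \tag{10}$$

Soft thresholding $\eta$ at level $\vartheta$ satisfies, for real $y,y',w$,
$$|\eta(y+y'+w)-y|\le(|y|\wedge2\vartheta)+|y'|+(|w|-\vartheta)_+ .$$
Indeed, this is clear when $y'=0$ and $|w|\le\vartheta$, and $\eta$ is 1-Lipschitz. Apply it at each grid point with $y=\theta$, $y'=\bar Z_{L,j}-\theta$, and $w\sim\mathcal N(0,\varsigma^2)$ the averaged privacy noise. The second term is controlled by (8). The third has second moment at most $\varsigma^2e^{-\vartheta^2/(2\varsigma^2)}\le1/N$. By (T2), the mean square of the first over the grid is
$$\lesssim(\vartheta\|\theta\|_1)\wedge\vartheta^2\le(\vartheta^\alpha\|\theta\|_1)^{\frac2{\alpha+1}} .$$
Since $\vartheta\lesssim_{\log}Lb/(mt\sqrt M)$, (10) bounds this, up to logarithms, by
$$\Big\{\Big(\frac{\tau}{m\sqrt M}\Big)^\alpha m^\gamma\Big\}^{\frac2{\alpha+1}}=\Xi .$$

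**Step 4: Reconstruction.** At a fine level $\sum_j\phi_j(y)=y\chi(y/b)$ for some $b\ge N$, which differs from $y$ by at most $y^2/N$. By (3), at every level $\sum_j\mathbb EZ_{L,j}$ is within $O(1/N)$ in $L^2$ of $\Delta_L\mu$ filtered by the multiplier $c_{\mathbf t}$. By Lemma 1(b), division by $c_{\mathbf t}$ at most doubles the error. Also $\|\mu-V_r\mu\|_2\lesssim r^{-\alpha}$. Summing over the $D$ blocks gives
$$\mathbb E\|\widetilde\mu-\mu\|_2^2\lesssim_{\log}r^{-2\alpha}+\frac{1+rv/m}{N}+\frac{1+r^2v/m+r^2\tau^2/m^2}{M}+\Xi\lesssim\Psi,$$
by the choice of $r$. ∎

### B.3 Proof of Theorem 3

**Step 1: The dense terms.** Let $F$ be one of the two constant functions $\pm c$, for a small $c$. Compare the laws giving them probabilities $(1\pm\eta)/2$ and $(1\mp\eta)/2$. The laws of a record satisfy $\mathsf H\lesssim\eta$, and the means differ by $2c\eta$. Take $\eta$ to be a small multiple of $N^{-1/2}$ or of $M^{-1/2}$. Lemma 8 and Assouad's lemma (T5) give $\mathcal R\gtrsim N^{-1}+M^{-1}$.

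**Step 2: Construction of the curves.** Fix $\beta\in(\alpha,\lfloor\alpha\rfloor+1)$, and let $h_0$ be the largest power of $1/2$ not exceeding $1/(16m)$. Define the shapes
$$\psi_i(y)=y^i\chi(y/2)\quad(0\le i\le k),\qquad\psi_{k+1}(y)=\psi(y)=\chi(4y).$$
For each power of two $h\le h_0$ and each centre $c\in h\mathbb Z/\mathbb Z$, define the *atoms*
$$\omega_{h,c,i}(x)=c_0\tau(mh)^\beta\psi_i\{(x-c)/h\}.$$
Let $U=\sum_\omega\zeta_\omega\omega$, where the $\zeta_\omega$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. For an integer $L\ge1$ and $\theta\in[-\theta_0,\theta_0]^L$, where $\theta_0=c_1L^{-\alpha}$, put
$$\mu_\theta(x)=\sum_{l=1}^L\theta_l\,\psi\{L(x-l/L)\}.$$
These bumps have disjoint supports.

Suppose that $f$ is a sum of $O(h_*/h)$ translates of one shape at scale $h$, with centres on a grid of spacing $h$ and coefficients bounded by $1$. Then $\|f^{(j)}\|_p\lesssim h_*^{1/p}h^{-j}$, so (T1) gives
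$$\|f\|_{\alpha,p,1}\lesssim h_*^{1/p}h^{-\alpha}. \tag{11}$$
With $h_*=1$, this yields $\|\mu_\theta+U\|_{\alpha,p,1}\lesssim c_1+c_0\sum_h(mh)^{\beta-\alpha}\lesssim c_1+c_0$. We fix $c_0$ small and then take $c_1$ sufficiently small. The curve $F=\mu_\theta+U$ then always lies in $\mathcal F$ and has mean $\mu_\theta$.

**Step 3: The terms involving $v$.** If $\sigma<N^{-3}$, both terms are $\lesssim1/N$, and Step 1 suffices. Otherwise $v'=v/\log^k(e+\tau/\sigma)$ equals $v$ up to logarithms. By Lemma 7(a), the laws $P_\theta$ of a record satisfy
$$\mathsf H^2(P_\theta,P_{\theta'})\lesssim\frac{m}{Lv'}|\theta-\theta'|^2. \tag{12}$$

First take $L=\lceil(Nm/v')^{1/(2\alpha+1)}\rceil$. Neighbouring vertices of $\{\pm\theta_0\}^L$ have $\mathsf H^2\lesssim c_1^2/N$. Lemma 8 and Assouad's lemma give $\mathcal R\gtrsim L^{-2\alpha}$, which is the first term of (2) up to logarithms.

Next take $L=\lceil(Mm/v')^{1/(2\alpha+2)}\rceil$. If $L^{2\alpha}>M$, Step 1 already gives $\mathcal R\gtrsim L^{-2\alpha}$. Otherwise $\delta L\le\delta\sqrt M\le\epsilon^2$.

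Given the design, $P_\theta$ is a Gaussian location mixture with bounded mixing law. Its density is positive and smooth in $\theta$, and can be differentiated under the integral sign. By (12) and Fatou's lemma, its Fisher information has operator norm $\lesssim m/(Lv')$. By Lemma 9, the information in all messages has trace $\lesssim Mm/(Lv')$. Each bump has squared norm of order $1/L$, so the van Trees inequality (T5) gives
$$\mathcal R\gtrsim\frac1L\cdot\frac{L^2}{Mm/(Lv')+L^{2\alpha+1}}\asymp L^{-2\alpha}.$$
This is the second term of (2) up to logarithms.

**Step 4: The floor.** Put $h_*=1$ if $\gamma=0$, and $h_*=h_0$ if $\gamma>0$. If $M\le m^2$, then $\Xi\le1/M$, because $2\gamma\le\alpha-1$. We may therefore assume $M>m^2$, so that $h_*^2M\gtrsim1$. Choose a power of two $L\ge32m$ with
$$L/m\asymp\{h_*^2M\log^{2k}(eM)\}^{1/(2\alpha+2)}.$$

For each curve, choose uniformly one of the $1/h_*$ arcs $I=[ih_*,(i+1)h_*)$. Keep the bumps of $\mu_\theta$ centred in $I$ and the terms of $U$ centred within $h_0$ of $I$. Let $F$ be their sum multiplied by $h_*^{-1/p}$. By (11), $F\in\mathcal F$ when $c_0$ and $c_1$ are small. Its mean is $h_*^{1-1/p}\mu_\theta$.

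Let $\theta,\theta'\in\{\pm\theta_0\}^L$ differ only in coordinate $l$. Given $I$, the two laws of a record coincide unless $l/L\in I$, which has probability $h_*$. In that case Lemma 7(b) applies. The common factor $h_*^{-1/p}$ does not change total variation, and measurement error cannot increase it. Hence the laws of a record satisfy
$$\mathrm{TV}\lesssim h_*\frac{\theta_0}{\tau}\frac mL\log^k(L/m)=c_1h_*(m/L)^{\alpha+1}\log^k(L/m)\lesssim\frac{c_1}{\sqrt M}.$$
Lemma 8 and Assouad's lemma give
$$\mathcal R\gtrsim h_*^{2-2/p}L^{-2\alpha}\asymp\tau^2h_*^{\frac2{\alpha+1}-\frac2p}\{M\log^{2k}(eM)\}^{-\frac\alpha{\alpha+1}}\asymp\Xi\,\{\log(eM)\}^{-\frac{2k\alpha}{\alpha+1}}.$$
Steps 1 and 4 prove the second claim. Together with Step 3 and $M\le N^2$, they prove the first. ∎

### B.4 Auxiliary results

**Lemma 5.** *Let $d=\lfloor\alpha\rfloor+1$, and let $\Phi\in C^d(\mathbb R)$ satisfy $|\Phi^{(i)}(y)|\lesssim|y|^{\alpha+1-i}$ for $1\le i\le d$. Then, for $L\ge2$,*
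$$\|\Delta_L\Phi(f)\|_1\lesssim L^{-\alpha}\|f\|_{p^*}^\alpha\|f\|_{\alpha,p,\infty}.$$

*Proof.* Put $g=V_Lf$ and $B=\|f\|_{\alpha,p,\infty}$. By (T1),
$$\|g\|_{p^*}\lesssim\|f\|_{p^*},\qquad\|f-g\|_p\lesssim L^{-\alpha}B,\qquad\|g^{(d)}\|_p\lesssim L^{d-\alpha}B.$$
We have $|\Phi(f)-\Phi(g)|\lesssim(|f|+|g|)^\alpha|f-g|$ and $\alpha/p^*+1/p=1$. Hölder's inequality therefore bounds $\|\Phi(f)-\Phi(g)\|_1$ as required.

The derivative $\{\Phi(g)\}^{(d)}$ is a finite sum of terms $\Phi^{(l)}(g)\prod_{i=1}^lg^{(d_i)}$, with $d_i\ge1$ and $\sum_id_i=d$. Define $1/q_i=(1-d_i/d)/p^*+(d_i/d)/p$. Then
$$\frac{\alpha+1-l}{p^*}+\sum_{i=1}^l\frac1{q_i}=\frac{\alpha}{p^*}+\frac1p=1.$$
By Hölder's inequality and the Gagliardo–Nirenberg inequality in (T1), each term has $L^1$ norm $\lesssim\|g\|_{p^*}^\alpha\|g^{(d)}\|_p$. Finally, $\|\Delta_L\Phi(g)\|_1\lesssim L^{-d}\|\{\Phi(g)\}^{(d)}\|_1$. ∎

The next lemma shows how the atoms can imitate a narrow signal on the design.

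**Lemma 6.** *Fix distinct design points, and consider either of the following cases.*

*(a) $b=0$, $y=X_j$, and $g$ is the indicator of $\{y\}$.*

*(b) $b\le h_0$ is a power of two, $y\in b\mathbb Z$, and $g=\psi\{(\cdot-y)/b\}$.*

*Let $a_0\le a_1\le\dots$ be the distances from $y$ to the design points, with $a_i=\infty$ for $i\ge m$. Put*
$$d_i=1\wedge m(a_i\vee b),\qquad w=\frac{d_{k+1}^{\,k-\beta}}{d_1\cdots d_k}.$$
*Then $g$ agrees on the design with a combination of the atoms at a single pair $(h,c)$, where $|c-y|\le h$. The coefficient vector has norm $\lesssim w/\tau$. In case (a), $5h<a_{k+1}$.*

*Proof.* If $a_{k+1}\le5b$, we are in case (b), and $g$ is a multiple of $\omega_{b,y,k+1}$. The coefficient is of order $(mb)^{-\beta}/\tau\asymp w/\tau$.

Otherwise, let $h$ be the largest power of two with $h\le h_0$ and $5h<a_{k+1}$. Then $h\ge b$ and $mh\asymp d_{k+1}$. Let $c$ be a point of $h\mathbb Z$ nearest to $y$. Let $x_0,\dots,x_q$ be the design points within $5h$ of $y$, ordered by distance, so that $q\le k$. Let $P$ be the polynomial interpolating $g$ at these points, with $P=0$ if there are none. The cutoff $\chi\{(\cdot-c)/(2h)\}$ equals $1$ within $h$ of $y$ and vanishes beyond $5h$. Its product with $P$ therefore agrees with $g$ on the whole design.

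The Newton coefficients of $P$ satisfy
$$|g[x_0,\dots,x_i]|\lesssim\prod_{l=1}^i(a_l\vee b)^{-1}.$$
In case (a) this is an identity. In case (b), let $x_0,\dots,x_{i'}$ be those of the $i+1$ points that lie within $b$ of $y$. If there are none, the coefficient is zero. Otherwise, since $g$ vanishes at the remaining points,
$$g[x_0,\dots,x_i]=(g/\Pi)[x_0,\dots,x_{i'}],\qquad\Pi(x)=\prod_{l=i'+1}^i(x-x_l).$$
On the support of $g$ we have $|x-x_l|\ge a_l/2\ge b/2$ for $l>i'$. Hence $g/\Pi$, extended by zero, is smooth, and its derivative of order $i'$ is $\lesssim b^{-i'}\prod_{l=i'+1}^ia_l^{-1}$. This proves the bound.

Expand $P$ in powers of $(x-c)/h$. Since $mh/d_l\gtrsim1$ for $l\le k$, all its coefficients are $\lesssim\prod_{l=1}^k(mh/d_l)$. Dividing by the amplitude $c_0\tau(mh)^\beta$ of the atoms completes the proof. ∎

**Lemma 7.** *(a) Let $\sigma>0$, and let $f,g$ be bounded functions. The records generated by the curves $f+U$ and $f+g+U$ satisfy*
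$$\mathsf H^2\lesssim m\|g\|_2^2\log^k(e+\tau/\sigma)/v.$$

*(b) Let $\sigma=0$, let $L\ge32m$ be a power of two, and let $g=\eta\,\psi\{L(\cdot-l/L)\}$. The records generated by $f+U$ and $f+g+U$ satisfy*
$$\mathrm{TV}\lesssim\frac{|\eta|}{\tau}\frac mL\log^k(L/m).$$
*This remains true if any atoms centred farther than $h_0$ from $l/L$ are deleted from $U$.*

*Proof.* Shifting $\zeta_\omega$ or $\xi_j$ by $y$ changes its law by $\mathsf H^2\lesssim y^2$, since the square root of each density has a square-integrable derivative. Condition on the design, and suppose that
$$g(X_j)=\sum_\omega y_\omega\,\omega(X_j)+\sigma y_j'\quad\text{for all }j.$$
By subadditivity of $\mathsf H^2$ over products and by data processing, the two conditional laws of the responses satisfy
$$\mathsf H^2\lesssim\sum_\omega y_\omega^2+\sum_jy_j'^2. \tag{13}$$

We need one moment bound, in the notation of Lemma 6. Condition on one design point lying within $b$ of $y$. Then $d_1,d_2,\dots$ are determined by the ordered distances of the other $m-1$ points. For powers of two $\bar d_1\le\dots\le\bar d_{k+1}\le1$, a union bound over distinct points shows that $\{d_i\le\bar d_i\text{ for all }i\}$ has probability $\lesssim\prod_i\bar d_i$.

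Either $m=k+1$ and $d_{k+1}=1$, or $k=\lfloor\alpha\rfloor$ and $\sum\bar d_{k+1}^{\,1+k-\beta}$ converges. Moreover, $\bar d_1\cdots\bar d_k=2^{-i}$ has at most $(i+1)^{k-1}$ solutions. Decomposing into dyadic ranges gives, for every $W>0$,
$$\mathbb E\Big[d_{k+1}^{\,k-\beta}\Big(W\wedge\frac1{d_1\cdots d_k}\Big)\Big]\lesssim\sum_{i\ge0}(i+1)^{k-1}(1\wedge2^{-i}W)\lesssim\log^k(e+W). \tag{14}$$

*(a)* Represent the indicator of each $X_j$ in the cheaper of two ways: through $\xi_j$, at cost $1/\sigma$, or by Lemma 6(a), at cost $\lesssim w_j/\tau$. Points using the same pair $(h,c)$ are within $2h$ of each other. Since $5h<a_{k+1}$, there are at most $k+1$ of them. By linearity and Cauchy–Schwarz, the right side of (13) can be made
$$\lesssim\tau^{-2}\sum_jg(X_j)^2(w_j\wedge W)^2,\qquad W=\tau/\sigma .$$
By (14), $\mathbb E\{(w_j\wedge W)^2\mid X_j\}\lesssim W^2\wedge W\log^k(e+W)$. Average over the design and use $\sigma^{-2}\wedge(\sigma\tau)^{-1}\le2/v$.

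*(b)* Apply Lemma 6(b) with $b=1/L$. It uses only atoms centred within $h_0$ of $l/L$. By (13), the conditional total variation is
$$\lesssim|\eta|\tau^{-1}w\sum_j\mathbf 1\{|X_j-l/L|\le b\}.$$
Since $d_i\ge m/L$, we may take expectations using (14) with $W=(L/m)^k$. ∎

**Lemma 8.** *Let $\delta\le\epsilon/(n\sqrt S)$, and let $P,P'$ be two laws of a record. There is an absolute $c>0$ such that, if $\mathsf H(P,P')\le cN^{-1/2}$ or $\mathrm{TV}(P,P')\le cM^{-1/2}$, then the messages of any FDP protocol have joint laws within total variation $1/2$.*

*Proof.* The first case follows from $\mathsf H^2(P^N,P'^N)\le N\mathsf H^2(P,P')$. For the second, put $\eta=\mathrm{TV}(P,P')$. Fix a history, a batch of size $b$, and an event $E$. Let $\varphi$ be the probability that the message lies in $E$, as a function of one record, with the others integrated out. Privacy gives $\sup\varphi-\inf\varphi\le2\epsilon\inf\varphi+\delta$. Thus
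$$P\varphi\le(1+2\epsilon\eta)P'\varphi+\eta\delta.$$
Replace the records one at a time, and put $a=2b\epsilon\eta\le2$. The two laws $Q,Q'$ of the message satisfy $Q(E)\le e^aQ'(E)+e^2b\eta\delta$, and the same holds with $Q$ and $Q'$ exchanged. Where their densities satisfy $q\ge q'$,
$$(\sqrt q-\sqrt{q'})^2\le2(q-e^aq')_++2(e^{a/2}-1)^2q'.$$
Hence $\mathsf H^2(Q,Q')\lesssim b^2\epsilon^2\eta^2+b\eta\delta$, uniformly in the history.

Integrating out the messages in reverse order shows that the joint affinity $1-\mathsf H^2/2$ is at least the product of the worst-case conditional affinities. So these bounds add. Since $\sum b^2\le Sn^2$, $\sum b=N$ and $N\delta\le\sqrt M$, their total is $\lesssim M\eta^2+\sqrt M\eta$. This is at most $1/4$ for small $c$. ∎

**Lemma 9.** *In the model of Step 3, suppose that the Fisher information of a record is at most $\iota$ times the $L\times L$ identity. Then the Fisher information of all messages has trace at most $8Sn^2(\epsilon^2+\delta L)\iota$.*

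*Proof.* Fix a history and a batch of $b$ records with scores $s_1,\dots,s_b$. The score of its message $Z$ is $V=\mathbb E(\sum_is_i\mid Z)$, so $\mathbb E|V|^2=\sum_i\mathbb E\langle V,s_i\rangle$.

Let $Q_o$ be the law of $Z$ given that record $i$ equals $o$, and let $\bar Q$ be its marginal law. As measures,
$$|Q_o-\bar Q|\le2\epsilon\bar Q+\nu_o,\qquad\nu_o=(Q_o-e^\epsilon\bar Q)_++(\bar Q-e^\epsilon Q_o)_+ .$$
Here $\nu_o\le Q_o+\bar Q$, and by privacy $\nu_o$ has mass at most $2\delta$. If $Z$ and record $i$ were independent, $\langle V,s_i\rangle$ would have mean zero and second moment at most $\iota\,\mathbb E|V|^2$. Two applications of Cauchy–Schwarz therefore give
$$\mathbb E\langle V,s_i\rangle\le2\epsilon\sqrt{\iota\,\mathbb E|V|^2}+\sqrt{2\mathbb E|V|^2}\sqrt{2\delta L\iota}.$$
It follows that $\mathbb E|V|^2\le8b^2(\epsilon^2+\delta L)\iota$. Each batch is independent of its history, so the chain rule for Fisher information lets us sum over messages. ∎

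## C Technical details for Section 4

### C.1 Proof of Theorem 4

The lower bound is the second claim of Theorem 3 with $\gamma=0$. We prove the upper bound.

**Step 1: The protocol.** Put $y=\{M\log^{2k}(eM)\}^{1/(2\alpha+2)}$, and let $r$ be the smallest power of two with $r\ge L_0my$. For $L_0\le L\le r$, write $x=1/\rho_L$. Let $\mathcal T_L$ be the set of admissible types with $t_1\le4/(x\wedge m)$. This set is nonempty, and summing geometric series gives
$$\bar p:=\sum_{\mathbf t\in\mathcal T_L}p_{\mathbf t}\lesssim1/(x\wedge m).$$

Order the groups of a record by cell and then by index. Select the first group $g$ whose type $\mathbf t$ lies in $\mathcal T_L$, and put
$$Z_L=\frac{J^\alpha R_g}{|\mathbf t|}\,\Delta_L\boldsymbol\delta_{x_g}.$$
Put $Z_L=0$ if there is no such group, and $Z_L=Y_1\Delta_L\boldsymbol\delta_{X_1}$ if $L<L_0$.

By Lemma 1(d), the scalar coefficient is bounded by a constant. We truncate it at that constant, which changes nothing under the model. By (T1) and (T2), the absolute grid values of $Z_L$ then sum to at most $CL$, for every input. Each server publishes its average of $Z_L$ on the grid, with independent Laplace noise of scale $2CL/(n\epsilon_L)$, where $\sum_L\epsilon_L=\epsilon$. By (T4), this protocol is $(\epsilon,0)$-FDP.

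**Step 2: The multiplier.** Let $G\le m$ be the number of groups. By concavity and $\mathbb EG\asymp m$, a group is selected with probability
$$\pi_L=\mathbb E\{1-(1-\bar p)^G\}\ge\frac{\mathbb EG}{m}\{1-(1-\bar p)^m\}\gtrsim1\wedge m\bar p .$$
Given selection, the type is $\mathbf t$ with probability $p_{\mathbf t}/\bar p$. By (3), $\mathbb EZ_L$ is $\Delta_L\mu$ filtered by the known multiplier
$$\Gamma_L(\ell)=\frac{\pi_LJ^\alpha}{\bar p}\sum_{\mathbf t\in\mathcal T_L}\frac{p_{\mathbf t}}{|\mathbf t|}c_{\mathbf t}(\ell).$$
By Lemma 1(b), on the band of $\Delta_L$,
$$\operatorname{Re}\Gamma_L(\ell)\gtrsim J^\alpha(x\wedge m)|\mathcal T_L|. \tag{15}$$
For $L<L_0$, put $\Gamma_L=1$. We reconstruct as in step 4 of Algorithm 1, dividing by $\Gamma_L$.

**Step 3: The risk.** Let $a_L=L/\min|\Gamma_L(\ell)|$, the minimum being over the band, and take $\epsilon_L$ proportional to $a_L^{2/3}$. Before division by $\Gamma_L$, the Laplace noise at level $L$ has mean square of order $L^2\epsilon^2/(M\epsilon_L^2)$. The sampling variance is $\lesssim L/N$, which is no larger because $M\le N$. Each frequency lies in at most two bands, so
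$$\mathbb E\|\widetilde\mu-\mu\|_2^2\lesssim r^{-2\alpha}+\frac1M\Big(\sum_{L\le r}a_L^{2/3}\Big)^3.$$

We bound $a_L$ by (15).

- At coarse levels, $a_L\lesssim L^{1-\alpha}$.
- At the $O(\log m)$ fine levels with $x\le m$, $a_L\lesssim m^{1-\alpha}$.
- If $x>m$, there are $\gtrsim\log(ex/m)$ allowed values of $t_1$. Every weakly increasing $k$-tuple of these values gives a type in $\mathcal T_L$. Hence $a_L\lesssim\tau x/\log^k(ex/m)$.

Since $\alpha>1$, the first two families contribute $O(1)$ to the sum. The third is dominated by its last term, where $x\asymp y$. Therefore
$$\mathbb E\|\widetilde\mu-\mu\|_2^2\lesssim\tau^2y^{-2\alpha}+\frac1M+\frac{\tau^2y^2}{M\log^{2k}(e+y/m)}.$$
If $y\le m^\alpha$, the last term is at most $1/M$. Otherwise $y/m\ge y^{1-1/\alpha}$, so $\log(e+y/m)\gtrsim\log(eM)$, and the last term is $\lesssim\tau^2y^{-2\alpha}$. ∎

## D Technical lemmas

**(T1) Bernstein and Gagliardo–Nirenberg inequalities.** The operators $V_L$ and $\Delta_L$ are convolutions with kernels of bounded $L^1$ norm. Let $1\le q\le q'\le\infty$. A trigonometric polynomial of degree at most $2L$ satisfies $\|f^{(j)}\|_{q'}\lesssim L^{j+1/q-1/q'}\|f\|_q$. For $L\ge2$ and any $f\in C^j$, $\|\Delta_Lf\|_q\lesssim L^{-j}\|f^{(j)}\|_q$.

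For $1\le i\le d$ and $1/q=(1-i/d)/p^*+(i/d)/p$, a smooth periodic $g$ satisfies
$$\|g^{(i)}\|_q\lesssim\|g\|_{p^*}^{1-i/d}\|g^{(d)}\|_p^{i/d}$$
(Nirenberg, 1959). The lower-order term present on an interval is absorbed by applying the inequality to $g-\int g$.

**(T2) Sampling inequalities** (Gallagher, 1967). If $f$ is a trigonometric polynomial of degree below $2L$, the average of $|f|$ over the grid is $\lesssim\|f\|_1$. For a signed measure $\nu$ and a partition into $J\le L$ equal arcs $I$,
$$\|\Delta_L\nu\|_2^2\lesssim L\sum_I|\nu|(I)^2.$$
Both follow from $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ and (T1). For the second, take $g=f^2$ to get $\sum_I\sup_If^2\lesssim L\|f\|_2^2$, and use duality.

**(T3) Tail bounds.** A sum of independent variables in $[0,B]$ with total mean at most $B'$ exceeds $2B'+B\log(1/\eta)$ with probability at most $\eta$. A centred Gaussian vector $Z$ satisfies $|Z|^2\lesssim\log(e/\eta)\,\mathbb E|Z|^2$ with probability at least $1-\eta$. Both are Chernoff bounds.

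**(T4) Privacy mechanisms** (Dwork and Roth, 2014, Theorems 3.6, 3.16 and 3.22). For a statistic with $\ell_1$ sensitivity $B$, independent Laplace noise of scale $B/\epsilon$ gives $(\epsilon,0)$-privacy, and budgets add under composition. For $\ell_2$ sensitivity $B$ and $\epsilon<1$, independent Gaussian noise of variance $2B^2\log(2/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-privacy.

**(T5) Assouad's lemma and the van Trees inequality.** Suppose that the mean is $\sum_l\theta_lg_l$, with $g_l$ orthogonal and $\theta\in\{\pm\theta_0\}^L$. If neighbouring vertices give observations within total variation $1/2$, the minimax squared $L^2$ risk is $\gtrsim\theta_0^2\sum_l\|g_l\|_2^2$ (Tsybakov, 2009, Theorem 2.12).

Consider a model on $[-\theta_0,\theta_0]^L$ whose densities are absolutely continuous in each coordinate, with centred scores and Fisher information $I(\theta)$. The product $\cos^2$ prior gives, for every estimator,
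$$\sup_\theta\mathbb E|\widetilde\theta-\theta|^2\ge\frac{L^2}{\sup_\theta\operatorname{tr}I(\theta)+\pi^2L/\theta_0^2}$$
(Gill and Levit, 1995).
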